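\documentclass{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\oy}{\overline{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mmax}{m_{\max}}
\newcommand{\mmin}{m_{\min}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\title{Grain shapes in regularised polycrystals:\\
Stable periodic centroidal Laguerre tessellations with given volumes}
\author{Claude}
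\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Periodic RVEs of polycrystals with grains of given volumes can be generated by alternating semi-discrete optimal transport with Lloyd steps, which are meant to make the grains round. In this paper we determine how round the grains become in the limit. We consider the uniform density on a flat torus of dimension $d\ge 2$ and volumes $m_1,\dots,m_n$ of arbitrary polydispersity. We assume that the shortest period is at least $\frac12\mmax^{1/d}$, which is automatic in a cubic box. If the transport problems are solved exactly, then for almost every choice of seeds in the first one the iteration converges to a centroidal Laguerre tessellation that is stable, meaning that the second variation of the energy is non-negative. We prove that in every stable tessellation grain $i$ has aspect ratio at most $C(\mmax/m_i)^{1/(d+1)}$, and that the exponent is sharp for this class of tori. Moreover, the volume-weighted mean-square aspect ratio and the mean number of facets per grain are at most $C$, and the total grain boundary area is within a factor $C$ of the isoperimetric lower bound. The constant $C$ depends only on $d$.
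\end{abstract}

\section{Introduction}
Laguerre tessellations are a standard model for the grains of polycrystalline metals and the cells of foams. Bourne, Kok, Roper and Spanjer \cite{BKRS} generate them with grains of given volumes by alternating two operations. The first is to solve a semi-discrete optimal transport problem, which fixes the volumes. The second, called a regularisation or Lloyd step, is to move each seed to the centroid of its grain. The method was accelerated in \cite{Kuhn} and by Bourne, Pearce and Roper \cite{BPR}, who combine it with the damped Newton method of \cite{KMT} to build large, polydisperse, periodic representative volume elements (RVEs). Similar iterations are used in computer graphics \cite{Balzer,deGoes}.

The purpose of the Lloyd steps is to make the grains round. They are observed to do so \cite[Section 4]{BPR}, and \cite[Section 4.4]{BKRS} suggests stopping when the largest aspect ratio falls below a threshold. However, roundness does not follow from the limit being centroidal, since a stack of thin slabs is centroidal. We show that it follows from second-order stability, and we find its sharp dependence on the polydispersity.

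Earlier results concern the convergence and the energy of the iteration. Convergence was proved under a genericity assumption in \cite{BKRS}, and without one in \cite{PCP} for equal volumes in the non-periodic setting. Neither result identifies the type of the limiting critical point. For equal volumes in a convex domain, \cite{MSS} shows that one step from well-separated seeds gives energy $O(n^{-1/d})$, the optimal order being $n^{-2/d}$. The closest results on the geometry of individual cells are those of Gruber \cite{Gruber} and Choksi and Lu \cite{ChoksiLu}, who bound the size, separation and number of facets of the cells for \emph{global} minimisers of the quantization energy \emph{without} volume constraints. These do not apply here because the volumes are prescribed and the iteration does not in general find a global minimiser. The stability of one particular configuration, the BCC lattice, is studied for the unconstrained energy in \cite{AydinIacobelli,LuoXie}. We are not aware of earlier bounds on the shape or complexity of the limiting grains that are uniform in $n$.

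\paragraph{Outline of the paper}
In Section \ref{sec:setup} we compute the derivative of the Lloyd map and define stability. Section \ref{sec:shape} contains the geometric estimates. The main idea is to test the second variation with an incompressible flow around a loop that runs along a grain and returns just outside it (Lemma \ref{lem:loop}). From this we deduce that a thin grain must share a fixed fraction of its surface with a single, much larger neighbour (Lemma \ref{lem:thin}). In Section \ref{sec:algorithm} we show that the iteration avoids unstable limits from almost every starting point. In Section \ref{sec:RVE} we apply the results to the microstructures of \cite{BPR} and prove sharpness.

\paragraph{Summary of main contributions}
The setting is the uniform density on a flat torus of dimension $d\ge2$. The geometric bounds require assumption \eqref{eq:box}, which always holds in a cubic box, and $C$ depends only on $d$.
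\begin{itemize}[leftmargin=*]
\item Theorem \ref{thm:main}(i): In a stable centroidal Laguerre tessellation, grain $i$ has aspect ratio at most $C(\mmax/m_i)^{1/(d+1)}$.
\item Theorem \ref{thm:main}(ii)--(iv): However polydisperse the volumes are, such a tessellation has volume-weighted mean-square aspect ratio at most $C$ and at most $Cn$ facets. Its boundary area and its energy are within a factor $C$ of the smallest possible.
\item Theorem \ref{thm:conv}: If the transport problems are solved exactly, then for almost every choice of seeds in the first one the iteration converges to a stable tessellation.
\item Theorem \ref{thm:sharp}: The exponent $1/(d+1)$ cannot be lowered. There are nearly cubic tori and volumes for which \emph{every} centroidal Laguerre tessellation attains it.
\end{itemize}
We do not compute $C$, and we do not bound the number of Lloyd steps needed to approach the limit.

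\section{Periodic centroidal Laguerre tessellations}
\label{sec:setup}

\subsection{Notation}
The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. We write $\BB$ for the closed unit ball, $|L|$ for the volume of a body $L$, and $|F|$ for the $(d-1)$-dimensional area of a facet $F$. Integrals over facets are with respect to area.

\paragraph{Periodic domain}
Let $\Lambda\subset\RR^d$, $d\ge2$, be a lattice of full rank, let $V$ be its Voronoi cell at the origin, and let $\sigma=\min\{|u|:u\in\Lambda\setminus\{0\}\}$. Note that $\frac\sigma2\BB\subseteq V$.

\paragraph{Target volumes}
Fix $m_1,\dots,m_n>0$ with $\sum_i m_i=|V|$, and denote the largest and smallest by $\mmax$ and $\mmin$. Grains cannot be round if the box is too thin to hold them. For the geometric estimates we therefore assume that
\begin{equation}
\label{eq:box}
\mmax\le(2\sigma)^d .
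\end{equation}
For a cubic box $|V|=\sigma^d$, and so \eqref{eq:box} is no restriction.

\paragraph{Periodic Laguerre tessellations}
Let $\cD$ be the set of $Y=(y_1,\dots,y_n)\in(\RR^d)^n$ such that $y_i-y_j\notin\Lambda$ for $i\ne j$. We equip $(\RR^d)^n$ with the inner product $\langle v,v'\rangle=\sum_i m_i\,v_i\cdot v_i'$ and its norm $\|\cdot\|$. The elements of $\oy=\{y_1,\dots,y_n\}+\Lambda$ are the \emph{seeds}, and those in $y_i+\Lambda$ have \emph{class} $i$. Quantities indexed by $i$ are extended to $\oy$ by periodicity. Given weights $w\in\RR^n$, the \emph{grain} of $z\in\oy$ is the polytope
\[
L_z=\{x\in\RR^d:|x-z|^2-w_z\le|x-z'|^2-w_{z'}\ \ \forall\,z'\in\oy\}.
\]
We write $L_i=L_{y_i}$. The grains form a face-to-face tessellation of $\RR^d$, with $L_{z+u}=L_z+u$ for $u\in\Lambda$ and $L_z\subseteq z+V$. Adding two of the defining inequalities gives
\begin{equation}
\label{eq:mono}
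(x-x')\cdot(z-z')\ge0\qquad\forall\,x\in L_z,\ x'\in L_{z'}.
\end{equation}
The \emph{radical hyperplane} of $z\neq z'$ is the set where $|x-z|^2-w_z=|x-z'|^2-w_{z'}$. It is orthogonal to $z-z'$. For a facet $F=L_z\cap L_{z'}$ we put $\ell_F=|z-z'|$. Let $\cF$ be the set of facets modulo $\Lambda$.

\paragraph{Shape of a grain}
Let $L$ be a convex polytope of positive volume. Let $r$ be the radius of the largest ball inside $L$, and $R$ the radius of the smallest ball containing $L$, both centred at the centroid. The \emph{aspect ratio} of $L$ is $\kappa=R/r$. We denote its surface area by $S$, and the distance from its centroid to the hyperplane of a facet $F$ by $h_F$. For grains we write $r_i$, $R_i$, $\kappa_i$, $S_i$. We will use the following elementary facts.

\begin{lemma}
\label{lem:convex}
Let $L$ be a convex polytope with centroid $0$ and volume $m>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
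\item $-L\subseteq dL$, and there is an invertible matrix $A$ with $A\BB\subseteq L\subseteq d^{3/2}A\BB$.
\item $c\,r^{d-1}R\le m\le C\,rR^{d-1}$.
\item $\sum_F h_F|F|=dm$ and $c\,m/r\le S\le dm/r$.
\item Let $e$ be a unit vector with $Re\in L$. For all $s\in\RR$ and $\rho\ge r$, the set $\{x\in\partial L:|e\cdot x-s|\le\rho\}$ has area at most $C(\rho/R)S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inclusion $-L\subseteq dL$ is classical, and the rest of (a) is John's theorem for the symmetric body $L\cap(-L)\supseteq L/d$; see \cite{Schneider}. By (a), $L$ lies in a slab of width $(d+1)r$. This gives the upper bound in (b) and, by projecting $L$ onto one side of the slab, the lower bound on $S$. The lower bound in (b) holds since $L$ contains a cone of height $R$ over a $(d-1)$-dimensional ball of radius $r$. Decomposing $L$ into pyramids with apex $0$ gives the identity in (c), and then $S\le dm/r$ since $h_F\ge r$.

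For (d), erect outward prisms of height $r$ on the parts of the facets that lie in the given set. They have disjoint interiors and lie in $2L\cap\{|e\cdot x-s|\le2\rho\}$. Each section of $2L$ orthogonal to $e$ has area at most $d|2L|/(2R)$, because it is the common base of two cones in $2L$ of total height at least $2R$. Hence the area in question is at most $C\rho m/(rR)\le C(\rho/R)S$.
\end{proof}

\subsection{The Lloyd map and its derivative}
Let $\cA$ be the space of families $f=(f_z)_{z\in\oy}$ of affine functions such that $f_{z+u}(x+u)=f_z(x)$ for all $u\in\Lambda$. Let $\cA_0\subset\cA$ consist of those for which each $f_z$ is constant. For $f,g\in\cA$ define
\begin{equation}
\label{eq:Q}
Q(f,g)=\sum_{F=L_z\cap L_{z'}\in\cF}\frac1{\ell_F}\int_F(f_z-f_{z'})(g_z-g_{z'})
=\sum_{i=1}^n\ \sum_{F=L_i\cap L_{z}}\frac1{\ell_F}\int_F(f_{y_i}-f_{z})\,g_{y_i},
\end{equation}
where the last sum is over the facets of $L_i$. The formulas in this subsection are versions of known ones \cite{BourneRoper,deGournay,BPR,MSS}. We include proofs because we need them on the torus with no genericity assumption.

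\begin{lemma}
\label{lem:variation}
Near any $(Y,w)\in\cD\times\RR^n$ for which all the grains have positive volume, the integral of a polynomial over $L_i$ is a $C^1$ semialgebraic function of $(Y,w)$. For fixed $g\in\cA$, the derivative of $\sum_i\int_{L_i}g_{y_i}\,\dd x$ in the direction $(v,\dot w)$ is $Q(f,g)$, where $f_z(x)=v_z\cdot(x-z)+\frac12\dot w_z$.
\end{lemma}

\begin{proof}
For fixed $z$, the radical hyperplanes of the pairs $z,z'$ are distinct. Otherwise there would be three collinear seeds whose functions $|x-z|^2-w_z$ agree on a hyperplane. The function of the middle seed would be a strict convex combination of the other two, and its grain would lie in that hyperplane.

Locally in $(Y,w)$, the grain $L_i$ is therefore cut out by a fixed finite list of half-spaces with distinct boundaries, whose coefficients are polynomials in $(Y,w)$. If one half-space is moved, the derivative of the integral is the integral over the corresponding face of the integrand times the normal velocity. This is continuous in all the coefficients by dominated convergence, since the other hyperplanes meet this one in sets of zero area. Hence the integral is $C^1$. It is semialgebraic because there are finitely many combinatorial types, each defined by a semialgebraic condition, and on each the vertices are rational functions of the coefficients and the integral can be computed by triangulation.

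Differentiating the equation of the radical hyperplane shows that $F=L_z\cap L_{z'}$ moves out of $L_z$ with normal velocity $(f_z-f_{z'})/\ell_F$. The formula now follows from \eqref{eq:Q}.
\end{proof}

The weights for which $|L_i|=m_i$ for all $i$ are the maximisers of the concave Kantorovich function
\[
\mathcal K(Y,w)=\int_V\min_{z\in\oy}\big(|x-z|^2-w_z\big)\,\dd x+\sum_i m_iw_i ,
\]
since $\partial\mathcal K/\partial w_i=m_i-|L_i|$ \cite[Theorem 2.5]{BPR}. Maximisers exist because $\mathcal K+\sum_im_i(\max_jw_j-w_i)$ is bounded above. By Lemma \ref{lem:variation}, the Hessian in $w$ at a maximiser is $-\frac12Q|_{\cA_0}$. Its kernel is spanned by $(1,\dots,1)$ since the grains are connected through facets. Therefore there is a unique maximiser $w(Y)$ with $w_n=0$, and it is a $C^1$ function of $Y\in\cD$ by the Implicit Function Theorem. From now on $w=w(Y)$. Define the \emph{Lloyd map} and the \emph{energy} by
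\[
B(Y)=\Big(\frac1{m_i}\int_{L_i}x\,\dd x\Big)_{i=1}^n,\qquad
E(Y)=\sum_i\int_{L_i}|x-y_i|^2\,\dd x=\mathcal K(Y,w(Y)).
\]
For $v\in(\RR^d)^n$, define $f^v\in\cA$ by $f^v_z(x)=v_z\cdot(x-z)+\frac12Dw_z(Y)v$.

\begin{lemma}
\label{lem:lloyd}
The map $B$ is $C^1$, and it takes $\cD$ into a subset of $\cD$ that is compact modulo $\Lambda^n$. Moreover $E\in C^2(\cD)$ and
\begin{gather}
\label{eq:descent}
\nabla E(Y)=2(Y-B(Y)),\qquad E(B(Y))\le E(Y)-\|Y-B(Y)\|^2,\\
\label{eq:DB}
\langle DB(Y)v,v'\rangle=Q(f^v,f^{v'}),\qquad Q(f^v,g)=0\quad\forall\,g\in\cA_0 .
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:variation}, $B$ and $E$ are $C^1$. Every grain has diameter at most that of $V$ and volume at least $\mmin$. By Lemma \ref{lem:convex}(b) it contains a ball about its centroid whose radius does not depend on $Y$. The centroids are therefore uniformly separated, which proves the compactness statement.

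Since the volumes are fixed, $\sum_i\int_{L_i}g_{y_i}\,\dd x=\sum_im_i\,g_{y_i}(B_i(Y))$ for $g\in\cA$. Differentiating this with $g$ held fixed gives \eqref{eq:DB}. Next let $Y'\in\cD$. In $\mathcal K(Y',w(Y'))$, integrate over the grains $L_1,\dots,L_n$ of $Y$ instead of over $V$, and on $L_i$ bound the minimum by the term $z=y_i'$. The weights cancel, leaving
\[
E(Y')\le\sum_i\int_{L_i}|x-y_i'|^2\,\dd x=E(Y)+\|Y'-B(Y)\|^2-\|Y-B(Y)\|^2,
\]
with equality at $Y'=Y$. This implies \eqref{eq:descent}, and so $E\in C^2(\cD)$.
\end{proof}

\begin{definition}
We call $Y\in\cD$ and its tessellation \emph{centroidal} if $B(Y)=Y$. We call them \emph{stable} if in addition $D^2E(Y)$ is positive semidefinite. By Lemma \ref{lem:lloyd}, the second condition says that
\begin{equation}
\label{eq:stable}
Q(f^v,f^v)\le\|v\|^2\qquad\forall\,v\in(\RR^d)^n .
\end{equation}
\end{definition}

In particular, every local minimiser of $E$ in $\cD$ is stable.

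\section{Regularity of stable tessellations}
\label{sec:shape}
Throughout this section $Y$ is stable and \eqref{eq:box} holds. Each seed is the centroid of its grain and so lies in its interior. When we consider a single grain, we translate the tessellation so that its seed is $0$ and write $L,m,r,R,\kappa,S$ without an index. To this grain we associate the function
\[
\omega(x)=\tfrac12\big(|x|^2-w_0\big)-\tfrac12\min_{z\in\oy}\big(|x-z|^2-w_z\big).
\]
It is convex and non-negative, it vanishes on $L$, and it is affine with gradient $z$ on $L_z$.

\subsection{Testing the second variation}

\begin{lemma}
\label{lem:facet}
Let $F=L\cap L_z$ be a facet with $z\notin\Lambda$. For every unit vector $e$ there exists $s\in\RR$ such that
\[
\int_F(e\cdot x-s)^2\le m\,\ell_F .
\]
\end{lemma}

\begin{proof}
Let $v$ equal $e$ on the class of $L$ and $0$ on the other classes. Then $f^v_0-f^v_z$ has the form $e\cdot x-s$, and $\|v\|^2=m$. Keep only the term of $F$ in \eqref{eq:stable}.
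\end{proof}

This says little if the facets of $L$ are small. The next test does not depend on how $\partial L$ is divided into facets.

\begin{lemma}
\label{lem:flow}
If $\xi\in C_c^\infty(\operatorname{int}V;\RR^d)$ and $\operatorname{div}\xi=0$, then
\[
\frac1m\Big|\int_L\xi\,\dd x\Big|^2\le\int_{\RR^d}\omega\,\tr\big((D\xi)^2\big)\,\dd x .
\]
\end{lemma}

\begin{proof}
Let $\overline\xi$ be the periodic extension of $\xi$. It equals $\xi$ on $L\subseteq V$. Let $v$ equal $\frac1m\int_L\xi\,\dd x$ on the class of $L$ and $0$ on the other classes, so that the left-hand side is $\|v\|^2$. For $F=L_z\cap L_{z'}$ put $\nu_F=(z'-z)/\ell_F$. By the Divergence Theorem and the Cauchy--Schwarz inequality,
\begin{align*}
\|v\|^2=\sum_i\int_{L_i}\operatorname{div}\big(f^v_{y_i}\overline\xi\big)\,\dd x
&=\sum_{F\in\cF}\int_F(f^v_z-f^v_{z'})\,\overline\xi\cdot\nu_F\\
&\le Q(f^v,f^v)^{1/2}\Big(\sum_{F\in\cF}\ell_F\int_F(\overline\xi\cdot\nu_F)^2\Big)^{1/2}.
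\end{align*}
The translates of the support of $\xi$ are disjoint. Hence \eqref{eq:stable} gives $\|v\|^2\le\sum_F\ell_F\int_F(\xi\cdot\nu_F)^2$, where the sum is now over all facets in $\RR^d$. The gradient of $\omega$ jumps by $\ell_F\nu_F$ across $F$, so the distributional Hessian of $\omega$ is the measure on the facets with density $\ell_F\,\nu_F\otimes\nu_F$. The sum is therefore $\int\omega\sum_{k,l}\partial_k\partial_l(\xi_k\xi_l)\,\dd x$. Finally, $\sum_{k,l}\partial_k\partial_l(\xi_k\xi_l)=\tr((D\xi)^2)$ because $\operatorname{div}\xi=0$.
\end{proof}

The quantity $\tr((D\xi)^2)$ is invariant under linear changes of variables. This lets us fit the flow to a grain of any shape without losing in the constants.

\begin{lemma}
\label{lem:loop}
Let $\nu$ be a unit vector and suppose that $L\subseteq\{x\cdot\nu\le h\}$, where $h\le\sigma/4$. Then
\[
R^2\le C\big(\omega(2h\nu)+h^2\big).
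\]
\end{lemma}

\begin{proof}
Let $\theta$ be the point of $\partial L$ on the ray spanned by $\nu$. Then $|\theta|\le h$, so $2\theta\in V$ and $\omega(2\theta)\le\omega(2h\nu)$. Let $\Omega$ be the convex hull of $L$ and $2\theta$. By convexity,
\begin{equation}
\label{eq:hull}
\Omega\subseteq V\cap2L,\qquad 0\le\omega\le\omega(2h\nu)\ \text{ on }\Omega .
\end{equation}
Choose $a\in L$ with $|a|=R$, and a unit vector $e\perp\nu$ with $(e\cdot a)^2=R^2-(a\cdot\nu)^2$. By Lemma \ref{lem:convex}(a), $|a\cdot\nu|\le dh$. It therefore suffices to prove that $(e\cdot a)^2\le C\omega(2h\nu)$.

Step 1: We construct the flow. Let $\delta=1/(8d)$, and fix a smooth function $\eta_0$ with integral $1$ and support in $\delta\BB$. With $A$ as in Lemma \ref{lem:convex}(a), put $\eta(x)=\eta_0(A^{-1}x)/|\det A|$. Let $\Gamma$ be the closed polygonal curve with successive vertices $0$, $\delta a$, $\delta a+\frac32\theta$, $\frac32\theta$. Define
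\[
\xi(x)=\oint_\Gamma\eta(x-p)\,\dd p ,
\]
where $\dd p$ is the vector line element. Then $\xi$ is smooth, and $\operatorname{div}\xi=0$ because $\Gamma$ is closed.

Step 2: We locate the support. Let $\gamma(x)=\inf\{t>0:x\in tL\}$. Every point in the support of $\xi$ has the form $q+s\theta$ with $0\le s\le\frac32$ and $q\in\delta A\BB+[0,\delta a]$. By Lemma \ref{lem:convex}(a),
\[
\gamma(q)\le2\delta\le\tfrac18,\qquad\gamma(-q)\le(d+1)\delta\le\tfrac14 .
\]
Write $q+s\theta=\frac s2(2\theta)+(1-\frac s2)q'$. Then $\gamma(q')\le4\gamma(q)\le\frac12$, so $q'$ is interior to $L$ and $q+s\theta$ is interior to $\Omega$. By \eqref{eq:hull}, Lemma \ref{lem:flow} applies to $\xi$.

Step 3: We estimate the two sides in Lemma \ref{lem:flow}. Since $e\perp\theta$,
\[
e\cdot\xi(x)=\delta\,(e\cdot a)\int_0^1\big[\eta(x-t\delta a)-\eta(x-t\delta a-\tfrac32\theta)\big]\,\dd t .
\]
The first term is supported in $L$. The second is supported outside $L$, because $\gamma(q+\frac32\theta)\ge\frac32-\gamma(-q)>1$. Therefore $e\cdot\int_L\xi\,\dd x=\delta\,e\cdot a$.

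On the other hand, $\xi(x)=A\zeta(A^{-1}x)/|\det A|$, where $\zeta(x)=\oint_{A^{-1}\Gamma}\eta_0(x-p)\,\dd p$. The curve $A^{-1}\Gamma$ has length at most $C$, and so $|D\zeta|\le C$. Since $D\xi=A\,D\zeta\,A^{-1}/|\det A|$ and $|\det A|\ge cm$, we have $|\tr((D\xi)^2)|\le C/m^2$. Lemma \ref{lem:flow} and \eqref{eq:hull} now give
\[
\frac{\delta^2(e\cdot a)^2}{m}\le\frac{C}{m^2}\,|2L|\,\omega(2h\nu)\le\frac Cm\,\omega(2h\nu),
\]
as required.
\end{proof}

\subsection{Separation of the seeds}

\begin{lemma}
\label{lem:sep}
For all $i$ we have $R_i\le C\mmax^{1/d}\le C\sigma$. For all distinct $z,z'\in\oy$,
\begin{equation}
\label{eq:sep}
|z-z'|\ge c\min\{R_z,R_{z'}\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L$ be a grain for which $R$ is largest. If $r>\sigma/4$, then $R\le Cm/r^{d-1}\le C\mmax^{1/d}$ by Lemma \ref{lem:convex}(b) and \eqref{eq:box}. Otherwise, let $r\nu$ be a point of $\partial L$ closest to $0$, so that $L\subseteq\{x\cdot\nu\le r\}$. Let $L_z$ be a grain containing $2r\nu$. Then $|z|\le2r+R_z\le3R$. Since $z$ is a subgradient of $\omega$ at $2r\nu$ and $\omega(r\nu)=0$, we have $\omega(2r\nu)\le r\,z\cdot\nu\le3rR$. Lemma \ref{lem:loop} gives $R^2\le CrR$, and hence $R\le Cr\le Cm^{1/d}$. This proves the first statement.

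It also proves \eqref{eq:sep} if $\ell:=|z-z'|>\sigma/2$. Suppose that $\ell\le\sigma/2$. The radical hyperplane of $z,z'$ separates them, since each lies in its own grain. Without loss of generality its distance $h$ from $z$ is at most $\ell/2$, and $z=0$. Put $\nu=z'/\ell$. The point $2h\nu$ lies on the segment $[0,z']$, and $z'$ is a subgradient of $\omega$ at the point $z'\in L_{z'}$. Therefore $\omega(2h\nu)\le\omega(z')\le\ell^2$. Lemma \ref{lem:loop} gives $R_z\le C\ell$.
\end{proof}

The next property is known in computational geometry as \emph{low density} \cite{Stappen}. The way we use it to count facets below is standard there.

\begin{lemma}
\label{lem:density}
A closed ball of radius $t$ meets at most $C$ grains $L_z$ with $R_z\ge t$.
\end{lemma}

\begin{proof}
Centre the ball at $0$ and let $Z$ be the set of seeds of these grains. By \eqref{eq:sep}, $Z$ has at most $C$ points in $8t\BB$. For $k\ge3$ let $Z_k=\{z\in Z:2^kt<|z|\le2^{k+1}t\}$. If $z\in Z_k$, then $R_z\ge|z|-t\ge2^{k-1}t$. Hence $\#Z_k\le C$, again by \eqref{eq:sep}.

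It remains to bound the number of non-empty $Z_k$. Let $z\in Z_k$ and $z'\in Z_{k'}$ with $k'\ge k+4$, so that $|z|>8t$ and $|z'|>8|z|$. Choose $x'\in L_{z'}$ with $|x'|\le t$. Taking $x=z$ in \eqref{eq:mono} gives $z\cdot z'\le|z|^2+t(|z|+|z'|)$. Therefore
\[
\frac{z\cdot z'}{|z||z'|}\le\frac18+\frac1{64}+\frac18<\frac12 .
\]
There are at most $C$ directions in $\RR^d$ with pairwise angles greater than $\pi/3$. Hence each residue class of $k$ modulo $4$ contains at most $C$ indices with $Z_k\neq\emptyset$.
\end{proof}

\subsection{Thin grains}

\begin{lemma}
\label{lem:small}
Let $\varepsilon\ge1/\kappa$. The facets $L\cap L_z$ with $R_z\le\varepsilon R$ have total area at most
\[
C\Big(\varepsilon+\frac1{\varepsilon\kappa}\Big)S .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:convex}(c), the facets with $h_F\ge\varepsilon R$ have total area at most $dm/(\varepsilon R)\le CS/(\varepsilon\kappa)$. Now let $F=L\cap L_z$ with $h_F<\varepsilon R$ and $R_z\le\varepsilon R$, and let $x\in F$. The component of $x$ along $z$ has length $h_F$. Its component orthogonal to $z$ has length at most $|x-z|\le R_z$. Thus $F\subseteq2\varepsilon R\,\BB$. By Lemma \ref{lem:convex}(d), these facets have total area at most $C\varepsilon S$.
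\end{proof}

\begin{lemma}
\label{lem:thin}
There is a constant $\kappa_*$, depending only on $d$, such that every grain with $\kappa\ge\kappa_*$ has a facet $F$ with
\[
|F|\ge cS,\qquad\ell_F\ge c\kappa R .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:small}, there exists $\varepsilon=\varepsilon(d)>0$ such that, if $\kappa$ is large enough, at least half of the area of $\partial L$ is shared with grains that satisfy $R_z>\varepsilon R$. These grains meet $R\,\BB$, which is covered by $C$ balls of radius $\varepsilon R$. By Lemma \ref{lem:density} there are at most $C$ of them. Hence some facet $F=L\cap L_z$ satisfies $|F|\ge c_1S$, where $c_1=c_1(d)>0$.

By Lemmas \ref{lem:convex}(c) and \ref{lem:sep}, $h_F\le dm/|F|\le Cr\le C\sigma/\kappa$. If $z$ belonged to $\Lambda$, then we would have $h_F=|z|/2\ge\sigma/2$. Thus $z\notin\Lambda$ if $\kappa$ is large enough. Let $e$ be a unit vector with $Re\in L$, and let $s$ be given by Lemma \ref{lem:facet}. By Lemma \ref{lem:convex}(d) there exists $c_2=c_2(d)>0$ such that, if $\kappa\ge1/c_2$, the part of $F$ where $|e\cdot x-s|\le c_2R$ has area at most $c_1S/2$. Therefore
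\[
m\,\ell_F\ge\int_F(e\cdot x-s)^2\ge\tfrac12c_1S\,(c_2R)^2\ge c\,\frac mr\,R^2 ,
\]
which is the second inequality.
\end{proof}

We can now prove our main result.

\begin{theorem}
\label{thm:main}
Let $d\ge2$ and assume \eqref{eq:box}. There is a constant $C$, depending only on $d$, such that every stable centroidal Laguerre tessellation with volumes $m_1,\dots,m_n$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $i$,
\[
\kappa_iR_i\le C\mmax^{1/d},\qquad\kappa_i\le C\Big(\frac{\mmax}{m_i}\Big)^{1/(d+1)}.
\]
\item $\sum_im_i\kappa_i^2\le C\sum_im_i$.
\item The grains $L_1,\dots,L_n$ have at most $Cn$ facets in total, and each has at most $C\mmax/\mmin$.
\item $\sum_iS_i\le C\sum_im_i^{1-1/d}$ and $E(Y)\le\sum_im_iR_i^2\le C\sum_im_i^{1+2/d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\kappa_i\ge\kappa_*$, let $F_i=L_i\cap L_{z_i}$ be the facet given by Lemma \ref{lem:thin}, let $\ell_i=\ell_{F_i}$, and let $p(i)$ be the class of $z_i$. For these grains, Lemmas \ref{lem:convex}(c) and \ref{lem:thin} give
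\begin{equation}
\label{eq:charge}
m_i\kappa_i^2\le CS_ir_i\kappa_i^2=CS_i\kappa_iR_i\le C|F_i|\,\ell_i .
\end{equation}

Step 1: We prove (i). If $\kappa_i<\kappa_*$, the first inequality follows from Lemma \ref{lem:sep}. Otherwise $c\kappa_iR_i\le\ell_i\le R_i+R_{p(i)}\le C\mmax^{1/d}$. The second inequality follows because $m_i\le CR_i^d/\kappa_i\le C\mmax\kappa_i^{-d-1}$ by Lemma \ref{lem:convex}(b).

Step 2: We prove (ii). For each facet $F$, the length $\ell_F$ is the sum of the distances from the two seeds to the hyperplane of $F$. By Lemma \ref{lem:convex}(c),
\[
\sum_{F\in\cF}|F|\,\ell_F=d\sum_im_i .
\]
Each element of $\cF$ occurs at most twice among the $F_i$. Summing \eqref{eq:charge} bounds the contribution of the grains with $\kappa_i\ge\kappa_*$, and the others contribute at most $\kappa_*^2\sum_im_i$.

Step 3: We prove (iii). Assign each facet to an adjacent grain with the smaller value of $R$. By Lemma \ref{lem:density}, applied to $y_i+R_i\BB$, at most $C$ facets are assigned to $L_i$. This gives the total. By Lemma \ref{lem:sep}, all the neighbours of $L_i$ lie in a ball of radius $C\mmax^{1/d}$, and so there are at most $C\mmax/\mmin$ of them.

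Step 4: We prove (iv). Let $\varepsilon\in(0,1)$ be a small constant to be chosen, with $\varepsilon^{-2}\ge\kappa_*$. In this step $C$ and $c$ do not depend on $\varepsilon$. Let $T=\{i:\kappa_i\ge\varepsilon^{-2}\}$. If $j\notin T$, then
\begin{equation}
\label{eq:round}
S_j\le\frac{dm_j}{r_j}\le C\varepsilon^{-2}m_j^{1-1/d},\qquad m_jR_j^2\le C\varepsilon^{-4}m_j^{1+2/d}.
\end{equation}
For $i\in T$, let $h_i'$ be the distance from $z_i$ to the hyperplane of $F_i$. Then $\ell_i-R_i\le h_i'\le R_{p(i)}$ and $\ell_i\ge c\varepsilon^{-2}R_i$. If $\varepsilon$ is small enough, it follows that
\begin{equation}
\label{eq:parent}
\ell_i\le2h_i',\qquad R_i\le\varepsilon R_{p(i)} .
\end{equation}
Fix $j$ and let $T_j=\{i\in T:p(i)=j\}$. The facets $F_i$, $i\in T_j$, are lattice translates of facets of $L_j$. These facets of $L_j$ are distinct because the grains on their other sides have distinct classes. Hence $\sum_{i\in T_j}|F_i|\le S_j$. If $j\in T$, then Lemma \ref{lem:small} and \eqref{eq:parent} improve this bound to $C\varepsilon S_j$. Therefore
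\begin{equation}
\label{eq:absorb1}
\sum_{i\in T}S_i\le C\sum_{i\in T}|F_i|\le C\sum_{j\notin T}S_j+C\varepsilon\sum_{j\in T}S_j .
\end{equation}
Similarly, by \eqref{eq:charge} and \eqref{eq:parent}, $m_iR_i^2=m_i\kappa_i^2r_i^2\le C\varepsilon^2R_j^2\,h_i'|F_i|$ for $i\in T_j$. Since $\sum_{i\in T_j}h_i'|F_i|\le dm_j$, we obtain
\begin{equation}
\label{eq:absorb2}
\sum_{i\in T}m_iR_i^2\le C\varepsilon^2\sum_{j=1}^nm_jR_j^2 .
\end{equation}
Now fix $\varepsilon=\varepsilon(d)$ so small that the terms with $j\in T$ can be absorbed into the left-hand sides of \eqref{eq:absorb1} and \eqref{eq:absorb2}. The remaining terms are bounded by \eqref{eq:round}.
\end{proof}

\begin{remark}
Every subset of $\RR^d$ of volume $m$ has perimeter at least $cm^{1-1/d}$ and second moment at least $cm^{1+2/d}$ about any point. Thus (iv) says that a stable tessellation minimises both the boundary area and the energy up to a factor $C$, among all periodic tessellations with the same grain volumes.
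\end{remark}

\begin{remark}
Stability cannot be dropped. For $\Lambda=\ZZ^d$, $m_i=1/n$ and $y_i=(i/n,0,\dots,0)$, the tessellation is centroidal and $\kappa_i\ge n$ for all $i$ (cf.~\cite[Remark 2]{MSS}).
\end{remark}

\section{The regularisation algorithm}
\label{sec:algorithm}
We study the following iteration. Assumption \eqref{eq:box} is not needed in this section.

\paragraph{Initialisation} Choose $Y_0\in\cD$.

\paragraph{Iteration step} Given $Y_k$, solve the transport problem for $w(Y_k)$ and set $Y_{k+1}=B(Y_k)$.

\begin{remark}
This is the algorithm of \cite[Section 4]{BPR} with zero volume tolerance, where $Y_0$ denotes the seeds in its first transport problem. In \cite{BPR} these seeds are obtained from random points by one preliminary Lloyd step with zero weights. We do not prove that this step preserves absolute continuity of the law of the seeds. Our statements about almost every $Y_0$ hold with probability one if that step is omitted, or if it is followed by an arbitrarily small random perturbation with a density.
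\end{remark}

The usual proof that gradient descent avoids saddle points \cite{Lee} takes the step size so small that the iteration is a diffeomorphism. Here the step size is fixed, so we first show that $DB$ is invertible almost everywhere. This is where periodicity matters: in a bounded domain the Lloyd map is unchanged by dilating the seeds, and its derivative is never invertible.

A \emph{ridge} is a $(d-2)$-dimensional face of a grain. The seeds whose grains contain a given ridge lie in a plane orthogonal to it. We call their convex hull the \emph{polygon} of the ridge. Near a relative interior point of the ridge, the tessellation is the normal fan of this polygon. Since the grains are convex and have positive volume, each of these seeds is a vertex of the polygon. Its sides correspond to the facets that contain the ridge.

\begin{lemma}
\label{lem:generic}
For almost every $Y\in\cD$, the polygon of every ridge is of one of the following types:
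\begin{enumerate}[label=\textup{(\alph*)}]
\item it is a triangle;
\item all its vertices have the same class;
\item its vertices have exactly two classes, and there are two non-parallel sides that join vertices of different classes.
\end{enumerate}
\end{lemma}

\begin{proof}
Step 1: Suppose that the vertices have exactly two classes $i,j$. At least two sides join different classes. Directed from class $i$ to class $j$, they are given by vectors $y_j-y_i+u$ and $y_j-y_i+u'$ with $u,u'\in\Lambda$. If $u\ne u'$, these are parallel only for a null set of $Y$. If $u=u'$, put $s=y_j-y_i+u$. Then $z$, $z+u''$, $z+s$, $z+s+u''$ are vertices, for some seed $z$ and some $u''\in\Lambda\setminus\{0\}$. A point of the ridge is equidistant from the first two of them and from the last two. This forces $s\cdot u''=0$, which again holds only on a null set. There are countably many choices of the indices and lattice vectors.

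Step 2: It remains to exclude polygons with at least four vertices and at least three classes. Such a polygon has four vertices $z_k=y_{i_k}+u_k$, $k=1,\dots,4$, among which at most one class is repeated and at least two classes occur only once. Fix the $i_k$ and $u_k$, and let $N$ be the set of $Y$ for which $z_1,\dots,z_4$ are vertices of the polygon of one ridge. By countability it suffices to show that $N$ is null. This is clear if $d\ge3$, because the four points must be coplanar and two of them can be moved freely.

Step 3: Let $d=2$. Define
\[
\Phi(Y)=\sum_{k=1}^4\alpha_k(Y)\big(|p-z_k|^2-w_{z_k}(Y)\big),
\]
where $\alpha_k$ is the signed area of the triangle formed by the three points other than $z_k$, with signs chosen so that $\sum_k\alpha_k=0$ and $\sum_k\alpha_kz_k=0$. Then $\Phi\in C^1(\cD)$ does not depend on $p\in\RR^2$. Let $Y\in N$ and take $p$ to be the common vertex of the four grains. At $Y$ the four brackets are equal and all the $\alpha_k$ are non-zero. Hence $\Phi(Y)=0$ and
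\[
D\Phi(Y)v=-2\lambda(f^v),\qquad\text{where}\quad\lambda(f):=\sum_{k=1}^4\alpha_kf_{z_k}(p).
\]
We claim that $D\Phi(Y)\ne0$. It then follows that $N$ lies locally in a $C^1$ hypersurface and is null.

Suppose for contradiction that $\lambda(f^v)=0$ for all $v$. Since $\lambda$ vanishes on the kernel of $Q|_{\cA_0}$, there exists $g\in\cA_0$ with $\lambda=Q(g,\cdot)$ on $\cA_0$. Both sides vanish on every $f^v$ by \eqref{eq:DB}, and every element of $\cA$ is the sum of some $f^v$ and an element of $\cA_0$. Therefore $\lambda=Q(g,\cdot)$ on $\cA$. In particular, if $f\in\cA$ vanishes outside the class of a seed $z$, then
\begin{equation}
\label{eq:maxprinciple}
\lambda(f)=\sum_{F=L_z\cap L_{z'}}\frac{g_z-g_{z'}}{\ell_F}\int_Ff_z ,
\end{equation}
where the sum is over the facets of $L_z$.

Some class occurs exactly once among the $z_k$, so $\lambda\neq0$ and the $g_z$ are not all equal. By connectedness, there is a class $i$ on which $g$ is maximal and whose grains have a neighbour with a smaller value. Likewise there is a class $j\ne i$ on which $g$ is minimal and whose grains have a neighbour with a larger value. Taking $f$ in \eqref{eq:maxprinciple} to be the indicator of class $i$ or class $j$ gives $\lambda(f)\ne0$. Thus both classes occur among the $z_k$, and one of them occurs exactly once, say as $z_1$. Since $p$ is a vertex of $L_{z_1}$, there is an affine function that vanishes at $p$ and is positive on $L_{z_1}\setminus\{p\}$. Take this as $f_{z_1}$, and let $f$ vanish on the other classes. Then $\lambda(f)=0$. But for $z=z_1$ the terms on the right of \eqref{eq:maxprinciple} are all non-negative or all non-positive, and one is non-zero. This is a contradiction.
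\end{proof}

The next proof adapts the classical argument that a simple tessellation determines its reciprocal figure up to translation and scaling; see \cite{Aurenhammer}.

\begin{lemma}
\label{lem:invertible}
For almost every $Y\in\cD$, $DB(Y)$ is invertible. Consequently the preimage under $B$ of a null set is null.
\end{lemma}

\begin{proof}
Let $Y$ be as in Lemma \ref{lem:generic} and suppose that $DB(Y)v=0$. By \eqref{eq:DB}, $f^v_z=f^v_{z'}$ on every facet $F=L_z\cap L_{z'}$. Therefore $v_z-v_{z'}=\tau_F(z-z')$ for some $\tau_F\in\RR$.

The facets that contain a given ridge all have the same $\tau_F$. Indeed, in case (a) the differences $v_z-v_{z'}$ sum to zero around the triangle, and the only linear relations between the three sides have equal coefficients. In case (b) all the $\tau_F$ vanish. In case (c), with classes $i$ and $j$, the vector $v_i-v_j$ is a multiple of two non-parallel vectors. So it is zero, and again all the $\tau_F$ vanish.

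The facets of a grain are connected through ridges, and the grains are connected through facets. Hence $\tau_F$ is a constant $\tau$, and $v_z-v_{z'}=\tau(z-z')$ for all seeds $z,z'$. Taking two seeds of the same class gives $\tau=0$. Thus all the $f^v_z$ equal one affine function. This function is periodic, so $v=0$.

For the last statement, cover the set where $DB$ is invertible by countably many open sets on which $B$ is a $C^1$ diffeomorphism.
\end{proof}

\begin{theorem}
\label{thm:conv}
Let $d\ge2$. For every $Y_0\in\cD$, the sequence $Y_k$ converges to a centroidal configuration. For Lebesgue-almost every $Y_0$, the limit is stable.
\end{theorem}

\begin{proof}
Step 1: We prove convergence by the method of \cite{Absil,PCP}. By Lemma \ref{lem:lloyd}, the sequence has an accumulation point $Y^*\in\cD$ modulo $\Lambda^n$, and $e_k=E(Y_k)-E(Y^*)$ decreases to $0$. If some $e_k=0$, then the sequence is eventually constant by \eqref{eq:descent}. Assume that this does not happen.

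By Lemma \ref{lem:variation} and the Tarski--Seidenberg theorem, $w(\cdot)$ and $E$ are semialgebraic near $Y^*$. We use the Kurdyka--{\L}ojasiewicz inequality for $C^1$ semialgebraic functions (\cite{Kurdyka}; see \cite[Theorem 3.2]{PCP}). It gives a ball $U\subset\cD$ about $Y^*$, a number $\overline e>0$, and a continuous, increasing, concave function $\Psi$ on $[0,\overline e)$, which is $C^1$ on $(0,\overline e)$ and vanishes at $0$, such that
\[
\Psi'\big(E(Y)-E(Y^*)\big)\,\|\nabla E(Y)\|\ge1\qquad\text{if }Y\in U,\ \ 0<E(Y)-E(Y^*)<\overline e .
\]
If $Y_k\in U$ and $e_k<\overline e$, then \eqref{eq:descent} gives
\[
\Psi(e_k)-\Psi(e_{k+1})\ge\Psi'(e_k)\,\|Y_{k+1}-Y_k\|^2\ge\tfrac12\|Y_{k+1}-Y_k\| .
\]
After translating the whole sequence by an element of $\Lambda^n$, we can find $k$ such that $e_k<\overline e$ and $\|Y_k-Y^*\|+2\Psi(e_k)$ is less than the radius of $U$. By induction, the later iterates stay in $U$ and their steps have total length at most $2\Psi(e_k)$. They therefore converge in $U$, and the limit is a fixed point of $B$.

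Step 2: Let $Y^*$ be centroidal and not stable. By Lemma \ref{lem:lloyd}, $J=DB(Y^*)$ is self-adjoint, positive semidefinite, and has an eigenvalue greater than $1$. Let $\Pi_+$ be the spectral projection for the eigenvalues greater than $1$, and let $\Pi_-=I-\Pi_+$. Choose $\delta>0$ so that these eigenvalues are at least $1+5\delta$, and a closed ball $U\subset\cD$ about $Y^*$ on which $\|DB-J\|\le\delta$. Let $W_U$ be the closed set of points whose entire forward orbit lies in $U$. We claim that $W_U$ is null.

Let $Y,Y'\in U$, $\Delta=Y-Y'$ and $\Delta'=B(Y)-B(Y')$. If $\|\Pi_-\Delta\|\le\|\Pi_+\Delta\|$, then $\|\Delta'-J\Delta\|\le2\delta\|\Pi_+\Delta\|$, and so
\[
\|\Pi_+\Delta'\|\ge(1+3\delta)\|\Pi_+\Delta\|,\qquad\|\Pi_-\Delta'\|\le(1+2\delta)\|\Pi_+\Delta\| .
\]
If $Y,Y'\in W_U$, this can be iterated indefinitely. Since $U$ is bounded, it forces $\Delta=0$. Thus $W_U$ meets each translate of the range of $\Pi_+$ in at most one point, and it is null by Fubini's Theorem.

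Step 3: The interiors of countably many such balls $U$ cover all the centroidal configurations that are not stable. If the limit of $Y_k$ is one of these, then $Y_0\in B^{-k}(W_U)$ for some $k$ and one of these balls. By Lemma \ref{lem:invertible}, the union of the sets $B^{-k}(W_U)$ is null.
\end{proof}

\section{RVEs of polycrystalline materials}
\label{sec:RVE}

\subsection{The output of the algorithm}

\begin{corollary}
\label{cor:output}
Let $d\ge2$ and assume \eqref{eq:box}. For almost every $Y_0$, the limiting tessellation satisfies all the bounds of Theorem \ref{thm:main}. The tessellation of $Y_k$ satisfies \textup{(i)}, \textup{(ii)} and \textup{(iv)}, with $2C$ in place of $C$, for all sufficiently large $k$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:conv}. The grains depend continuously on $Y\in\cD$ in the Hausdorff metric, and hence so do $r_i$, $R_i$ and $S_i$.
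\end{proof}

In particular, the stopping rule of \cite[Section 4.4]{BKRS}, applied to $\max_i\kappa_i$, terminates for almost every $Y_0$ if the threshold is at least $2C(\mmax/\mmin)^{1/(d+1)}$.

\begin{example}
Consider the three families of volumes in \cite[Section 5]{BPR}, where $d=3$ and the box is a cube. In the single phase and dual phase cases $\mmax/\mmin\le5$. For almost every $Y_0$, the aspect ratio and the number of facets of \emph{every} limiting grain are then bounded by an absolute constant, whatever the value of $n$.

In the log-normal case $m_i$ is proportional to $e^{sG_i}$, where $s>0$ and the $G_i$ are independent standard Gaussians. With probability tending to one as $n\to\infty$, $\max_i|G_i|\le\sqrt{2\log n}$. Then the limit satisfies
\[
\max_i\kappa_i\le C\exp\Big(s\sqrt{\tfrac12\log n}\Big).
\]
The bounds on the mean-square aspect ratio, the mean number of facets and the total boundary area hold with constants that depend on neither $n$ nor $s$.
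\end{example}

\subsection{Sharpness of the exponent}
One might hope that Lloyd steps make every grain round regardless of the volumes. The next result shows that they do not. A very small grain can be forced to lie flat between two large ones.

\begin{theorem}
\label{thm:sharp}
Let $d\ge2$, $\nu=(1,\dots,1)/\sqrt d$, $M=I-\varepsilon\,\nu\otimes\nu$ and $\Lambda=M\ZZ^d$. Let $n=2$, $m_2=\varepsilon^{d+1}$ and $m_1=|V|-m_2$. If $\varepsilon>0$ is sufficiently small, then \eqref{eq:box} holds and every centroidal Laguerre tessellation with these volumes satisfies
\[
\kappa_2\ge\frac c\varepsilon\ge c\Big(\frac{\mmax}{m_2}\Big)^{1/(d+1)} .
\]
\end{theorem}

\begin{proof}
Assumption \eqref{eq:box} and the second inequality hold because $\mmax\le1$ and $\sigma\ge1-\varepsilon$. Translate so that the seeds of class $1$ form the set $Z=M(\ZZ+\frac12)^d$. Let $y$ be a seed of class $2$ in $M[-\frac12,\frac12]^d$, and let $L,r,R,\kappa$ refer to its grain. We may assume that $\kappa\le1/\varepsilon$. Below, $o(1)$ denotes quantities that tend to $0$ with $\varepsilon$, uniformly over such tessellations.

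Step 1: We locate the grain. By Lemma \ref{lem:convex}(b), $R^d\le C\kappa^{d-1}m_2\le C\varepsilon^2$. Hence $L$ is interior to $y+V$, and the other seeds of class $2$ play no part in defining it. That is,
\[
L=\{g\ge g_0\},\qquad g(x)=\min_{z\in Z}|x-z|^2-|x-y|^2,\qquad g_0=w_1-w_2 .
\]
The function $g$ is concave. Each facet of $L$ has an outer normal $z-y$, where $z$ is a nearest point of $Z$ to some point of $L$. Since $R=o(1)$ and $V$ tends to $[-\frac12,\frac12]^d$, every coordinate of $M^{-1}(z-y)$ has modulus at most $\frac12+o(1)$. Since $L$ is bounded, the $k$th coordinate is positive for one facet and negative for another. These two values differ by an integer, so they are $\pm\frac12+o(1)$. As $M^{-1}z\in(\ZZ+\frac12)^d$, we conclude that $|y|=o(1)$. In particular $L\subset\frac14\BB$.

Step 2: We estimate $g$. The nearest points of $Z$ to any $x\in\frac14\BB$ have the form $\frac12Ms$ with $s\in\{\pm1\}^d$. On this ball, therefore,
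\[
g(x)=\min_{s\in\{\pm1\}^d}\big(\tfrac14|Ms|^2-x\cdot Ms\big)+2x\cdot y-|y|^2,\qquad|Ms|^2=d-(2\varepsilon-\varepsilon^2)(s\cdot\nu)^2 .
\]
The gradient of each affine piece has length between $c$ and $C$. The value of $|Ms|^2$ is smallest for $s=\pm(1,\dots,1)$, and the other values exceed this by an amount between $c\varepsilon$ and $C\varepsilon$. Choosing $s$ to be the vector of signs of $Mx$ gives the first inequality below, and averaging over $s=\pm(1,\dots,1)$ gives the second:
\begin{equation}
\label{eq:g}
g(x)\le g(0)+C\varepsilon-c|x|,\qquad g(x)\le g(0)+2x\cdot y .
\end{equation}
The second is an equality on the disc $\Sigma=\{x:x\cdot\nu=0,\ |x|\le c_0\varepsilon\}$, for a suitable $c_0=c_0(d)>0$.

Step 3: Let $x^*\in L$ maximise $g$, and put $H=g(x^*)-g_0$. Moving a distance $r$ from $y$ against the gradient of an active affine piece lowers $g$ by at least $cr$ and does not leave $L$. Thus $r\le CH$. Since $g$ is $C$-Lipschitz on $L$ and equals $g_0$ on $\partial L$, the grain contains a ball of radius $cH$ about $x^*$. Hence $H\le Cm_2^{1/d}\le C\varepsilon$.

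On $L$ we have $g\ge g(0)-H$, and so the first inequality in \eqref{eq:g} gives $L\subseteq C\varepsilon\BB$. In particular $|y|,|x^*|\le C\varepsilon$. The second inequality and its equality case now give
\[
g\ge g(x^*)-C_1\varepsilon^2\quad\text{on }\Sigma ,
\]
where $C_1=C_1(d)$. By concavity, $L$ contains the disc $x^*+t(\Sigma-x^*)$ with $t=\min\{1,H/(C_1\varepsilon^2)\}$. If $t=1$, then $L$ contains a cone over $\Sigma$ of height at least $cH$. In that case $\varepsilon^{d+1}\ge cH\varepsilon^{d-1}$, that is, $H\le C\varepsilon^2$. In both cases $t\ge cH/\varepsilon^2$. Therefore
\[
R\ge c_0t\varepsilon\ge\frac{cH}{\varepsilon}\ge\frac{cr}{\varepsilon},
\]
as required.
\end{proof}

\end{document}
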